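# The critical radius exponent for sampled-data unicycle robots with fixed speed and dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ unicycle robots under sampled-data nearest-neighbor control with neighborhood radius $r$. The initial positions in the unit square, the headings and the speeds in $[0,v]$ are independent and uniform. The known synchronization condition requires the product of $v$ and the dwell time $\tau$ to tend to zero. We fix $v\tau\in(0,1]$ and show that the critical exponent of the radius is $1/4$, whereas that of initial connectivity is $1/2$. If $n^{-\beta}\le r\le1$ with $\beta<1/4$, then with probability $1-O(n^{-2})$ all sampled neighbor graphs are connected and the robots synchronize exponentially fast. If $r=n^{-\beta}$ with $1/4<\beta<1/2$, then the first step disconnects the graph with probability tending to one. With probability bounded away from zero, a robot is then lost forever and synchronization fails.

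## 1 Introduction

Synchronization of headings and speeds underlies formation control and many other cooperative tasks. The simplest distributed law for it lets each robot average the states of its neighbors. Jadbabaie, Lin and Morse (2003) proved that averaging succeeds if the neighbor graphs are jointly connected often enough. In a proximity network, however, the graphs are produced by the motion, so this hypothesis cannot be checked in advance.

Random initial states make it possible to replace the hypothesis by conditions on the parameters. Tang and Guo (2007) proved synchronization of a large linearized Vicsek model with fixed radius and speed, and Liu and Guo (2009) treated the original Vicsek model. Chen, Liu and Guo (2012) lowered the radius essentially to the connectivity radius $\sqrt{\log n/(\pi n)}$, for speeds tending to zero fast enough. Chen and Liu (2019) reached a similar conclusion for a model with symmetric weights and small speeds. Their necessary conditions use worst-case initial velocities.

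For unicycles with sampled data, Liu, Wang, Wang, Dong and Hu (2017) proved synchronization when
$$(\log n/n)^{1/6}\ll r\ll1,\qquad v\tau\le c\,r^5/\log n .$$
Even for fixed $r$ and $v$, they require $\tau=O(1/\log n)$. Under such conditions the robots barely move relative to each other, and the initial graph essentially survives. In practice, speed and sampling rate are set by the hardware. This leaves a basic question: how small can the radius be when they are fixed?

For this unicycle model with fixed $v\tau\in(0,1]$, the paper makes three contributions.

(i) We prove synchronization whenever $n^{-\beta}\le r\le 1$ with $\beta<1/4$, although for small $r$ the first step destroys almost all initial edges.

(ii) For $r=n^{-\beta}$ with $1/4<\beta<1/2$, we prove that synchronization fails with probability bounded away from zero. The exponent $1/4$ is therefore sharp, and the connectivity radius is not the threshold at fixed speed.

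(iii) We prove an almost Lipschitz estimate for averaging on the resulting time-varying graphs, whose vertex density vanishes at the boundary. It takes the place of the usual spectral gap estimate.

The proof of (iii) adapts the compactness and blow-up methods of Avellaneda and Lin (1987) and Simon (1997). Lipschitz estimates on static random geometric graphs with density bounded below are due to Calder, García Trillos and Lewicka (2022). Time variation needs separate care, because fluctuating degrees can make averaging exponentially slow (Olshevsky and Tsitsiklis, 2013).

Section 2 proves synchronization, Section 3 proves its failure, and Section 4 concludes. The technical lemmas of Section 2 are proved in the appendices.

*Notations.* We identify $\mathbb R^2$ with $\mathbb C$. The open disc is $B(x,w)$, and $|A|$ is the area of a set $A$. Positive constants $c,C$ may depend on $v\tau$ and on fixed exponents, but not on $n$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for two-sided bounds, and $a\ll b$ for $a/b\to0$. "W.h.p." means with probability tending to one. Throughout,
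$$L=\sqrt{\log n},\qquad \sigma=(nr^2)^{-1/2}.$$

## 2 Synchronization above the critical radius

### 2.1 Problem Formulation

Robot $i$ has position $X_i=x_i+\mathrm iy_i$, speed $v_i$ and real-valued heading $\theta_i$. Its neighbor set $\mathcal N_i=\{j:|X_i-X_j|<r\}$ contains $i$ and has cardinality $d_i$. With $t_k=k\tau$, the closed loop of Liu et al. (2017) on $[t_k,t_{k+1})$ is
$$\dot X_i=v_ie^{\mathrm i\theta_i},\qquad 
\begin{pmatrix}\dot v_i\\ \dot\theta_i\end{pmatrix}=\frac1{\tau d_i(t_k)}\sum_{j\in\mathcal N_i(t_k)}\begin{pmatrix}v_j(t_k)-v_i(t_k)\\ \theta_j(t_k)-\theta_i(t_k)\end{pmatrix}.\tag{1}$$
The system *synchronizes* if all $(v_i,\theta_i)$ converge to a common limit.

**Assumption 1.** The initial positions, headings and speeds are mutually independent and uniform on $Q=[0,1]^2$, $[-\pi,\pi)$ and $[0,v]$. The number $s=v\tau\in(0,1]$ does not depend on $n$.

From now on the argument $k$ stands for $t_k$, and $G_k$ is the neighbor graph at that instant. Put $u_i=v_i/v-\frac12$ and $U_i=(u_i,\theta_i)$. Then (1) gives
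$$U_i(k+1)=\frac1{d_i(k)}\sum_{j\in\mathcal N_i(k)}U_j(k),\qquad X_i(k+1)=X_i(k)+s\Phi\big(U_i(k),U_i(k+1)\big),\tag{2}$$
where
$$\Phi(U,U')=\int_0^1F\big(aU+(1-a)U'\big)\,da,\qquad F(u,\theta)=(\tfrac12+u)e^{\mathrm i\theta}.$$
We call $X_i(0)$ the *origin* of robot $i$, and $U_i(0)\in\mathcal U=[-\frac12,\frac12]\times[-\pi,\pi]$ its *mark*. Divide $Q$ into equal squares, called *blocks*, with side between $r/4$ and $r/3$.

The first averaging makes $U_i(1)$ small. We therefore put $D(U)=\Phi(U,0)$ and
$$Y_i=X_i(0)+sD(U_i(0)),\qquad Z_i=X_i(1)+s\Phi(U_i(1),0)-s/2 .$$
The points $Y_i$ are independent approximations of $X_i(1)$, and $Z_i$ approximates $X_i(2)-s/2$.

Let $\rho$ be the density of $Y_i$, and define
$$K=sD(\mathcal U),\quad \Omega=Q+\operatorname{conv}K,\quad h(x)=\operatorname{dist}(x,\Omega^c),\quad \rho_w(x)=w^{-2}\int_{B(x,w)}\rho .$$
Fix an interior point $o$ of $\Omega$. Finally, let $g$ be the distribution function of the triangular law on $[-\pi/2,q]$ with mode $0$, where $q=2\pi/(\pi^2-2)$.

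### 2.2 Main Results

The first lemma describes the group after one step.

**Lemma 1.** *For interior points $x,y$ of $\Omega$ the following hold.*

*(a) $h(x)^2\lesssim\rho(x)\lesssim h(x)$, and $\rho(y)\lesssim(1+|x-y|/h(x))^2\rho(x)$.*

*(b) $\rho(x)/h(x)\lesssim\rho(y)/h(y)$ if $y$ lies on the segment from $x$ to $o$.*

*(c) $|\{z\in x-Q:\operatorname{dist}(z,sD(\partial\mathcal U))\le w\}|\lesssim w\rho(x)/h(x)$ for $0<w\le h(x)$.*

*(d) For each $x_0\in\Omega$ we have $\rho=(1+o(1))\rho_0$ as $x\to x_0$, with $\rho_0$ of one of two types. Either $\sqrt{\rho_0}$ is concave on $\Omega$ near $x_0$, or $\rho_0=c\,y_1^2(1+g(y_2/y_1))$ in orthonormal coordinates centered at $x_0$ in which $\Omega$ is locally $\{y_1\ge0\}$.*

Every disc $B(x,w)$ with $x\in\Omega$ and $w\le1$ contains a disc of radius $cw$ on which $h\gtrsim w$. Hence (a) gives
$$\rho_w(x)\asymp\sup_{B(x,Cw)}\rho\gtrsim(h(x)+w)^2.\tag{3}$$

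The second lemma exploits the mixing caused by the first step. The new neighbors of a robot come from distant origins, so the second averaging produces further cancellation.

**Lemma 2.** *Let $n^{-\beta}\le r\le1$ with $\beta<1/2$. There are constants $C_0,C_1\ge1$ such that, with $\delta=C_1\sigma L$, the following hold with probability $1-O(n^{-2})$.*

*(a) $|U_i(k)|\le\delta/10$ for all $i$ and $k\ge1$. In particular, $X_i(1)$ and $Z_i$ are within $\delta$ of $Y_i$.*

*(b) If $x=X_i(1)$ satisfies $h(x)\ge C_0(r+\delta)$ and $\rho(x)\ge L^4(r+\delta)^2$, then*
$$|U_i(2)|\lesssim\sigma(r+\delta)\big(h(x)^{-1}+L^2\rho(x)^{-1/2}\big).$$

*(c) If $\delta\le r$, every disc of radius $\ell\in[1/n,r]$ centered within $5r$ of a point $x\in\Omega$ contains $O(L^2n\rho_r(x)\ell^2+L^4)$ points $Z_j$.*

The third lemma is deterministic. Put $h_i=h(Y_i)+r$ and $m_i=nr^2\rho_r(Y_i)$, and let $\varepsilon=\varepsilon_n\to0$. Its hypotheses are as follows.

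- **(H1)** Each disc with center $x\in\Omega$ and radius in $[r/20,20r]$ contains $\asymp nr^2\rho_r(x)$ points $Y_i$. Uniformly, each cell $A\subset\{h\ge r\}$ of the square grid of mesh $\varepsilon r$ contains $(1+o(1))n\int_A\rho$ of them.
- **(H2)** The graphs $G_k$, $k\ge2$, are undirected and have loops. They join $i,j$ if $|Y_i-Y_j|\le(1-\varepsilon)r$, and do not join them if $|Y_i-Y_j|>(1+\varepsilon)r$.
- **(H3)** There are $\gamma_l\ge0$ with $\sum_l\gamma_l\le\varepsilon$ such that, for $k<k'$,
$$|\log d_i(k)-\log d_i(k')|\le\varepsilon r/h_i+\sum_{k\le l<k'}\gamma_l .$$

**Lemma 3.** *Fix $\alpha\in(0,1)$, let $r\le1$, and assume (H1)–(H3). Let $f(k+1)$ be obtained from $f(k)$ by neighbor averaging on $G_k$, and suppose $|f_i(2)|\le r/h_i$. For large $n$ and all $k\ge2$,*
$$\max_{|Y_i-Y_j|\le5r}|f_i(k)-f_j(k)|\lesssim k^{-(1+\alpha)/2}e^{-cr^2k}.$$

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

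**Theorem 1.** *Let Assumption 1 hold, and let $n^{-\beta}\le r\le1$ for a fixed $\beta\in(0,1/4)$. With probability $1-O(n^{-2})$, every graph $G_k$ is connected, the system (1) synchronizes, and for all $i,j$ and $k\ge1$,*
$$|U_i(k)-U_j(k)|\le Ce^{-cr^2k},$$
$$|X_i(k)-X_j(k)-X_i(1)+X_j(1)|\le n^{-c}\big(r+|X_i(1)-X_j(1)|\big).$$

**Proof.** Put $\kappa=(\frac12-2\beta)/5$ and $\varepsilon=n^{-\kappa}$, so that $\sigma\le\varepsilon^5r$. By (3), all expected counts in (H1) are at least $c\varepsilon^2nr^4\ge c\varepsilon^{-8}$. Chernoff's inequality gives (H1), and shows that every block contains an origin, with probability $1-O(n^{-2})$. We work on this event and that of Lemma 2.

Apply Lemma 2(b) when $h_i\ge CrL^2$, and Lemma 2(a) otherwise. This gives
$$|U_i(2)|\lesssim\sigma L^3r/h_i.\tag{4}$$
Let $\ell_i=\varepsilon^2r^2/h_i$ and $\omega_k=\max_{|Y_i-Y_j|\le5r}|U_i(k)-U_j(k)|$. We prove by induction on $k_1\ge2$ that
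$$\sum_{k=2}^{k_1}\omega_k\le\varepsilon^2r\tag{5}$$
and that, whenever $2\le k\le k_1$ and $|Y_i-Y_j|\le r$,
$$|X_i(k)-X_j(k)-Z_i+Z_j|\le\tfrac12\big(|Z_i-Z_j|+\ell_i\big).\tag{6}$$
Both follow from (4) when $k_1=2$. Assume them for some $k_1$.

By (H1) and the convexity of $\Omega$, any two points $Y_i,Y_j$ are joined by a chain of $O(1+|Y_i-Y_j|/r)$ points $Y_l$ with steps at most $r/2$. Since $\Phi$ is Lipschitz, (2) and (5) give
$$|X_i(k)-X_j(k)-Y_i+Y_j|\lesssim\varepsilon^2(r+|Y_i-Y_j|),\qquad1\le k\le k_1.\tag{7}$$
Thus (H2) holds up to time $k_1$.

For $2\le k\le k_1$, consider the robots in a disc of radius $\ell_i$ centered within $4r$ of $X_i(k)$. By (6) and (7), their points $Z_j$ form a set of diameter $O(\ell_i)$. Lemma 2(c) bounds their number by $O(L^2m_i\ell_i^2/r^2)$, since $m_i\ell_i^2/r^2\gtrsim\varepsilon^{-6}$. Covering an annulus by such discs, we obtain
$$\#\{j:\big||X_j(k)-X_i(k)|-r\big|\le w\}\lesssim L^2m_i(w+\ell_i)/r,\qquad0\le w\le2r.\tag{8}$$

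This has two consequences. First, if $|Y_i-Y_j|\le r$, then (8) with $w=|X_i(k)-X_j(k)|$ bounds the symmetric difference of the two neighbor sets. As $d_i(k)\asymp m_i$,
$$|U_i(k+1)-U_j(k+1)|\lesssim L^2\omega_k\big(|Z_i-Z_j|+\ell_i\big)/r .$$
Summing over $k\le k_1$ and using (4) and (5) proves (6) at time $k_1+1$.

Second, an edge at $i$ can change between times $k<k'\le k_1$ only if its length at time $k$ is within $C\sum_{l=k}^{k'}\omega_l$ of $r$. Hence (8) gives (H3) up to time $k_1$, with $\gamma_l=CL^2(\omega_l+\omega_{l+1})/r$.

Continue the graph sequence as a constant sequence after time $k_1$. Apply Lemma 3, with $\alpha=1-\kappa$, to both components of $U$. By (4),
$$\omega_k\lesssim\sigma L^3k^{-1+\kappa/2}e^{-cr^2k},\qquad 2\le k\le k_1+1,\tag{9}$$
with constants independent of $k_1$. The sum of these bounds is $O(\sigma L^3r^{-\kappa})=O(\varepsilon^4L^3r)$. This proves (5) for $k_1+1$ and closes the induction.

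Now (7) and (9) hold for all times. Together with the chains above, they give the two displayed estimates and the connectivity of $G_k$ for $k\ge1$. The graph $G_0$ is connected because no block is empty. The convex hull of the $U_i$ is nonincreasing in continuous time and its diameter tends to zero, so the system synchronizes. $\square$

**Remark 1.** The failure probabilities are summable, so synchronization holds almost surely for large $n$. For fixed $r\le1$ and $v$, the theorem replaces the condition $\tau=O(1/\log n)$ by any fixed $\tau\le1/v$.

**Remark 2.** The exponent has a geometric explanation. Along the rounded corners of $\Omega$ we have $\rho\asymp h^2$, so a robot at the edge has about $nr^4$ neighbors after the first step.

## 3 Escape of a robot below the critical radius

### 3.1 Problem Formulation

A disconnected graph does not by itself prevent synchronization, because a separated robot may be met again. We need a robot that avoids all others forever. We shall find one at the front of the group that is also faster than every other robot from time $2$ on.

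In this section $r=n^{-\beta}$ with $1/4<\beta<1/2$. Thus $\sigma$ and $r/\sigma$ are negative powers of $n$. Fix $\kappa>0$ sufficiently small in terms of $\beta$, and put
$$T=\lceil n^\kappa\rceil,\qquad\lambda=\sigma/L^2,\qquad u_0=\sigma\sqrt{\log(1/r)/(3\pi)}\asymp\delta .$$

Call a robot *exposed* if it violates the hypothesis of Lemma 2(b). On the event of that lemma, all other robots satisfy $|U_i(2)|\lesssim\sigma\ll u_0$. Call a robot *outer* if at time $1$ it is a neighbor of an exposed robot, possibly itself. Define
$$S=\{x\in Q:\operatorname{dist}(x,\partial Q)\le\delta L^3\},\qquad S_+=[1-\delta L^3,1]\times[\sigma^{1/4},1-\sigma^{1/4}].$$

For a large constant $C_2$, call $j$ a *candidate* if $u_j(0)\ge\frac12-C_2\delta$. Let $J$ be the set of candidates with origin in $S_+$ and $|\theta_j(0)|\le C_2\sqrt\delta$. Let $\tilde u_j$ be the value that $u_j(1)$ takes when $u_l(0)$ is replaced by $\frac12$ for every candidate $l$. Call $j$ *fast* if its origin is in $S$ and $\tilde u_j\ge(1-\kappa)u_0$.

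By Chernoff's inequality, w.h.p. the following counts hold:

- every disc of radius $\varphi r$, with $\sigma^{1/3}\le\varphi\le1$, contains $O(\sigma^{-2}\delta\varphi^2)$ origins of candidates;
- every block contains $O(\sigma^{-2}\delta^{3/2})$ origins of members of $J$.

In particular, $\tilde u_j=u_j(1)+O(\delta^2)$.

### 3.2 Main Results

**Lemma 4.** *W.h.p. every outer robot has its origin in $S$, and every outer robot with origin in $S_+$ belongs to $J$.*

**Proof.** An exposed robot has $h(X_i(1))\lesssim\delta L^2$ by Lemma 1(a). So $h(Y_j)\lesssim\delta L^2$ for outer $j$. Since $h(Y_j)\ge\operatorname{dist}(X_j(0),\partial Q)$, the first claim follows.

Suppose $X_j(0)\in S_+$, and let $e$ be the outer normal at a boundary point of $\Omega$ nearest to $Y_j$. Then $h(Y_j)$ is the sum of the depths, in direction $e$, of $X_j(0)$ in $Q$ and of $sD(U_j(0))$ in $K$. The first depth forces $|e-1|\lesssim\sigma^{3/4}L^3$. The second, together with
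$$\tfrac34-\operatorname{Re}D(u,\theta)\asymp(\tfrac12-u)+\theta^2,\tag{10}$$
then gives $|\theta_j(0)|\ll\sigma^{1/4}$.

The exposed neighbor of $j$ is therefore near the flat right side of $\Omega$, with ordinate in $[\sigma^{1/4}/2,1-\sigma^{1/4}/2]$. There (10) gives $\rho\gtrsim h^{3/2}$. As $\delta^{3/2}\gg L^4\delta^2$, this neighbor must have $h\lesssim\delta$. Hence $\frac34-\operatorname{Re}D(U_j(0))\lesssim\delta$, and $j\in J$ by (10). $\square$

**Lemma 5.** *W.h.p. the following hold.*

*(a) Some robot with origin in $S_+$ has $\tilde u_j\ge(1-o(1))u_0$.*

*(b) The origins of the fast robots lie in at most $r^{-3\kappa}$ blocks. They are within $2r$ of $\partial Q$ and at least $3\sigma^{1/4}$ from the corners.*

*(c) For each robot $i$ with origin in $S_+$, at least $L$ members $j\in J$ satisfy $|\tilde u_j-\tilde u_i|\lesssim\sigma^{17/16}L\ll\lambda$.*

**Proof.** Condition on the origins, with their counts in the discs and lunes below controlled by Chernoff's inequality. Let $\bar u(x)$ be the average of $u_l(0)$ over origins in $B(x,r)$, and put $a(x)=|B(x,r)\cap Q|/(\pi r^2)$. The variance of $\bar u(x)$ is $(1+o(1))\sigma^2/(12\pi a(x))$. Cramér's moderate deviation estimate gives, for fixed $b>0$,
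$$\mathbb P(\bar u(x)\ge bu_0)=r^{2a(x)b^2+o(1)}.\tag{11}$$

Choose $\asymp1/r$ origins in $S_+$, within $o(r)$ of the right side and more than $2r$ apart. Their averages are independent and have $a=\frac12+o(1)$. Applying (11) with $b<1$ proves (a).

Let $\varphi=L^{-2}$ or $\varphi=\sigma^{1/8}$. Hoeffding's inequality gives $|\bar u(x)-\bar u(x')|\lesssim\sigma L\sqrt\varphi$, simultaneously for polynomially many pairs with $|x-x'|\le\varphi r$.

For (b) it therefore suffices to test $O(L^4)$ points in each block. Away from the corners, $a\ge\frac12$ in the $O(1/r)$ blocks within $r$ of $\partial Q$. By (11), the expected number of these blocks containing a fast origin is at most $r^{-2\kappa}$. In the other $O(\delta L^3/r^2)$ blocks meeting $S$ we have $a=1$, and the expected number is at most $\sigma r^{-5\kappa}=o(1)$. Near the corners, where $O(1)$ blocks have only $a\ge\frac14$, it is $O(\sigma^{1/4}r^{-2\kappa}+r^{1/3})=o(1)$. Markov's inequality proves (b).

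Finally, the expected number of members of $J$ with origin within $\sigma^{1/8}r$ of a given point of $S_+$ is $\gtrsim\sigma^{-1/4}$. Chernoff's inequality and the increment bound give (c). $\square$

Let $*$ be the member of $J$ with the largest $\tilde u_j$, with ties broken by label. By Lemma 5, w.h.p. $\tilde u_*\ge(1-o(1))u_0$. Put $\varrho_j=|X_j(0)-X_*(0)|/r$.

The next lemma separates $*$ from its competitors. Part (b) uses a small change of the underlying variables, in the spirit of Chatterjee (2019).

**Lemma 6.** *(a) W.h.p. every $j\in J\setminus\{*\}$ with $\varrho_j\le L^4/T$ satisfies*
$$\varrho_j\ge\sigma^{1/3},\qquad|\theta_j(0)-\theta_*(0)|\ge\delta L^5/\varrho_j .$$

*(b) With probability at least $\frac14-o(1)$,*
$$\tilde u_*-\tilde u_j\ge c\lambda\min(1,\varrho_j)\tag{12}$$
*for all $j\in J$, and for all $j$ with origin in $S$ and $\varrho_j\ge2$.*

**Proof.** (a) Condition on the origins and initial speeds. Reveal the headings of the candidates in $S_+$ in decreasing order of $\tilde u$, until $*$ is found. The remaining headings are independent and uniform. Summing over dyadic $\varphi$, the probability of a violation is at most a constant times
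$$\sigma^{-2}\delta\sigma^{2/3}\sqrt\delta+\sum_{\varphi\le2L^4/T}\sigma^{-2}\delta\varphi^2\,\frac{\delta L^5}{\varphi}\lesssim\sigma^{1/6}L^{3/2}+\frac{L^{11}}T=o(1).$$

(b) By Lemma 5 and the symmetry of the square, the maximum of $\tilde u$ over origins in $S$ is attained in $S_+$ with probability at least $\frac14-o(1)$. Let $\mathcal A$ be this event, intersected with the w.h.p. events of Lemma 5, of part (a), and of the two estimates below. On $\mathcal A$, the value $\tilde u_*$ is within $o(\lambda)$ of that maximum.

Fix a smooth $\chi\ge0$ supported in $(-\frac12,0)$ with integral $1$, and a small constant $a>0$. Write $B_j=B(X_j(0),r)\cap Q$ and
$$\Pi(x)=\big(1+a|x-X_*(0)|^2/r^2\big)\mathbf 1_{B_*}(x).$$
Transform the initial data by
$$u_l(0)\mapsto u_l(0)+\lambda\,\Pi(X_l(0))\,\chi(u_l(0)).\tag{13}$$
This changes neither the candidates nor $J$. Let $A_j$ be the mean of $\Pi$ over $B_j$. Bernstein's inequality gives two estimates, simultaneously for all $n$ possible centers:

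- the logarithm of the Jacobian of (13) is $O(\lambda L/\sigma+\lambda^2/\sigma^2)=o(1)$, because $\int\chi'=0$;
- each $\tilde u_j$ increases by $\lambda(A_j+O(\sigma L))$.

To compare these increases, use
$$|B_j|(A_*-A_j)=A_*|B_j\setminus B_*|+\int_{B_*\setminus B_j}(\Pi-A_*).$$
Since $B_*$ is star-shaped about $X_*(0)$, we have $1\le A_*\le1+a/2$. If $\varrho_j\le\frac14$, then $\Pi\ge1+9a/16$ on $B_*\setminus B_j$. The right side is then $\gtrsim a|B_j\triangle B_*|\gtrsim a\varrho_jr^2$. If $\varrho_j>\frac14$, then $|B_j\setminus B_*|\gtrsim r^2$, and this term dominates for small $a$. Hence $A_*-A_j\gtrsim\min(1,\varrho_j)$.

On $\mathcal A$, the other members of $J$ have $\varrho_j\ge\sigma^{1/3}\gg\sigma L$. The transformed data thus have the same robot $*$ and satisfy (12). For a given center, (13) is injective, so it is injective on $\mathcal A$. Its Jacobian is $1+o(1)$, so the image has probability at least $\frac14-o(1)$. $\square$

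**Theorem 2.** *Let Assumption 1 hold, and let $r=n^{-\beta}$ with $1/4<\beta<1/2$.*

*(a) W.h.p. $G_0$ is connected and $G_1$ has an isolated robot.*

*(b) There is $p_0=p_0(\beta,v\tau)>0$ such that, for large $n$, the following has probability at least $p_0$. Some robot is isolated in every $G_k$, $k\ge1$, and from time $t_2$ on its speed exceeds every other speed by a positive amount independent of time. In particular, (1) does not synchronize.*

**Proof.** *Step 1: coordinates and conditioning.* Put $\xi_i(k)=(x_i(k)-1)/s-\frac14-\frac k2$. By (2),
$$\xi_i(1)\le\frac{x_i(0)-1}s+\frac{u_i(1)}2,\qquad \xi_i(k+1)-\xi_i(k)\le\frac{u_i(k)+u_i(k+1)}2 .\tag{14}$$
For $k\ge1$, the second inequality is an equality up to $O(\delta^2)$, and ordinates change by at most $\delta$ per step.

We record one consequence:
$$\xi_j(1)\ge(1-\tfrac{3\kappa}4)\tfrac{u_0}2\quad\Longrightarrow\quad j\text{ is a fast member of }J.\tag{15}$$
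Indeed, by (14) such a robot starts within $\delta$ of the right side and is fast. Its origin is in $S_+$ by Lemma 5(b). It lies outside $\Omega$, so it is exposed and Lemma 4 applies.

Let $\mathcal F$ be generated by $J$ and all initial data other than the marks of the members of $J$. The values $\tilde u_j$, the robot $*$ and the event (12) are $\mathcal F$-measurable. Given $\mathcal F$, the marks in $J$ are independent and uniform on a rectangle of area $\asymp\delta^{3/2}$.

Call $j\in J$ *advanced* if $\frac34-\operatorname{Re}D(U_j(0))\le\kappa u_0/20$. By (10), this has conditional probability at least $c>0$. For $j\in J$,
$$\operatorname{Re}\Phi(U_j(0),U_j(1))=\operatorname{Re}D(U_j(0))+u_j(1)/2+O(\delta^{3/2}).$$
By Lemma 5(b), a fast advanced robot therefore satisfies
$$\xi_j(1)\ge u_j(1)/2-\kappa u_0/16.\tag{16}$$

*Step 2: free flights.* The *free flight* of $j$ is $X_j(1)+(k-1)sF(U_j(1))$. Whatever the marks in $J$ are, $U_j(1)$ is within $O(\delta^2)$ of an $\mathcal F$-measurable vector. Up to errors $O(T\delta^2)$, the free flights of the members of $J$ for $k\le T$ are thus conditionally independent, with densities $O(\delta^{-3/2})$ at each time.

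There are $N\lesssim r^{-3\kappa}L^2\delta^{-1/2}$ fast members of $J$. Given the mark of $j$, the probability that its free flight comes within $r$ of that of another fast member at some $k\le T$ is at most
$$p_1=CNT(r+T\delta^2)^2\delta^{-3/2}\lesssim r^{-3\kappa}L^2T(r/\delta+T\delta)^2 .$$

This already gives (a). By Lemma 5, we can select $\mathcal F$-measurably $\lfloor L\rfloor$ members of $J$ with $\tilde u_j\ge(1-o(1))u_0$. W.h.p. one of them is advanced. By (15) and (16), all its neighbors at time $1$ are fast members of $J$. Since $Lp_1\to0$, w.h.p. it is isolated. Also, $G_0$ is connected w.h.p., because no block is empty.

Call $j\in J$ *close* if $|y_j(1)-y_*(1)|\le6\delta T$. On the rectangle of marks, $\partial_\theta\operatorname{Im}D\asymp1$. Given the mark of $*$, closeness of $j\ne*$ therefore confines the mark of $j$ to a set of probability $O(T\sqrt\delta)$. For small $\kappa$ we have $(1+NT\sqrt\delta)p_1\to0$. So w.h.p.:

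**(E)** No close fast member of $J$ comes within $r$ of another fast member, in free flight, at a time $k\le T$.

The event that (12) holds, $*$ is advanced, and all the w.h.p. statements above hold has probability at least some $p_0>0$. The rest of the proof is deterministic on this event.

*Step 3: no robot gains on the front.* Write $u_*=u_*(1)$. By Lemmas 4 and 5(b), an outer robot either belongs to $J$ or has origin in $S$ and $\varrho_j\ge2$. Lemma 6 gives
$$u_*-u_j(1)\gtrsim\lambda\min(1,\varrho_j)\ge\lambda\sigma^{1/3}\gg\delta^2\qquad(j\ne*\text{ outer}).\tag{17}$$
Exposed robots average only outer robots at time $1$, and all others have $u_i(2)\le u_*/2$. Hence $u_i(k)\le u_*$ for all $i$ and $k\ge2$.

Define the *lag* $b_i(k)=(k-\frac12)u_*-\xi_i(k)$. By (14), the lag of an exposed robot is nonnegative and nondecreasing. A robot that is not exposed has $\xi_i(1)\le-\delta$, so its lag is always at least $\delta/2\ge u_0$. As long as $*$ is in free flight, (16) gives
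$$b_*(k)\le\kappa u_0/16+O(k\delta^2).\tag{18}$$

*Step 4: isolation up to time $T$.* Let $\mathcal C_k$ be the set of robots satisfying
$$b_i(k)\le\kappa u_0/4-(k-1)r/s,\qquad|y_i(k)-y_*(1)|\le3\delta(2T-k).$$
We claim that, for $k\le T$, each robot in $\mathcal C_k$ is a close fast member of $J$ and was isolated at times $1,\dots,k-1$. For $k=1$ this follows from (15).

If $i\in\mathcal C_{k+1}$, then $i$ is exposed, and monotonicity of its lag gives $\mathcal N_i(k)\subset\mathcal C_k$. All these robots are in free flight up to time $k$. By (E), $i$ is isolated at time $k$, which proves the claim.

Since $T(r+\delta^2)\ll u_0$, (18) shows inductively that $\mathcal N_*(k)\subset\mathcal C_k$ for $k\le T$. By (E), $*$ is isolated at all these times.

*Step 5: isolation after time $T$.* Suppose that $k>T$ is the first time at which $*$ has a neighbor $i\ne*$. Trace the averaging backward. For $2\le l\le k$, the value $u_i(l)$ is a convex combination of numbers at most $u_*/2$ and of values $u_j(1)$, where $j\ne*$ is outer and
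$$|y_j(1)-y_*(1)|\lesssim\delta k .$$

Such a $j$ has $\varrho_j\ge L^4/k$. Otherwise $j\in J$, and Lemma 6(a) would give $|y_j(1)-y_*(1)|\gtrsim\delta Lk$. By (17), therefore,
$$u_*-u_i(l)\gtrsim\delta L/k+\lambda\sigma^{1/3}\qquad(2\le l\le k).$$
Summing in (14) gives $b_i(k)\gtrsim\delta L+k\lambda\sigma^{1/3}$. For large $n$ this exceeds the bound (18) by more than $r/s$, uniformly in $k$. This is a contradiction.

Thus $*$ is isolated forever. By (17), all other robots have $u_i(k)\le u_*-c\lambda\sigma^{1/3}$ for $k\ge2$. $\square$

**Corollary 1.** *Let Assumption 1 hold, and let $r=n^{-\beta}$ with $0<\beta<1/2$ and $\beta\ne1/4$. The probability of synchronization tends to one if and only if $\beta<1/4$. The probability that all $G_k$ are connected tends to one for $\beta<1/4$ and to zero for $\beta>1/4$.*

## 4 Concluding Remarks

For uniformly random initial states and fixed $v\tau\in(0,1]$, reliable synchronization has the critical radius exponent $1/4$. Each robot then starts with about $\sqrt n$ neighbors, whereas about $\log n$ suffice for initial connectivity. The obstruction is the sparse boundary created during the first sampling interval.

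We have not proved that the probability of permanent loss tends to one. The window $r=n^{-1/4+o(1)}$ and the range $v\tau>1$ are also not treated. For large $v\tau$ the support of $\rho$ is not convex, and the regularity argument does not apply.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** *The set $K$.* We have $D(u,\theta)=\int_0^1(\frac12+au)e^{\mathrm ia\theta}da$. Put $\Gamma(\theta)=D(\frac12,\theta)$. The Jacobian of $D$ and the curvature numerator $\operatorname{Im}(\overline{\Gamma'}\Gamma'')$ are the integrals of $\cos((a-a')\theta)$ over $[0,1]^2$ against the weights
$$aa'(\tfrac12+au)\qquad\text{and}\qquad\tfrac14a(1+a)a'^2(1+a').$$
Under either normalized weight, the mean of $(a-a')^2$ is at most $2/15<2/\pi^2$. Since $\cos x\ge1-x^2/2$, both integrals are positive on $\mathcal U$. In particular, the density $\rho_K$ of $sD(U_i(0))$ is $\asymp1$ on $K$.

The normal $-\mathrm i\Gamma'(\theta)$ has positive imaginary part for $0<\theta\le\pi$. Hence $\Gamma$ and the vertical chord joining $\Gamma(\pm\pi)=-\pi^{-2}\pm3\mathrm i/(2\pi)$ bound a convex body.

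The curve $D(-\frac12,\cdot)$ lies in the half-disc $\{|z|\le\frac14,\operatorname{Re}z\ge0\}$. This half-disc is interior to the triangle with vertices $\Gamma(0)=\frac34$ and $\Gamma(\pm\pi)$. As $D$ is affine in $u$, only marks with $u=\frac12$ reach the boundary of the convex body. Near each $p\in s\Gamma$, the set $K$ therefore coincides with a convex body $K_p$ on which $\rho_K$ is continuous.

The set $\operatorname{conv}K$ has horizontal width less than $1$, and its chord has length $3s/\pi<1$. So an open axis-parallel unit square that meets it also meets $s\Gamma$. Thus the continuous function $\rho(x)=\int_{x-Q}\rho_K$ is positive in the interior of $\Omega$.

*Part (d).* At an interior point, take $\rho_0$ constant. If $x_0\in\partial\Omega$, then $(x_0-Q)\cap K$ lies in a face of $\operatorname{conv}K$. It is either one point of $s\Gamma$ or the pair $s\Gamma(\pm\pi)$. Summing over these points $p$,
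$$\rho(x)=(1+o(1))\sum_p\rho_K(p)\,|(x-Q)\cap K_p|\qquad(x\to x_0).$$

For one point, put $A(x)=(x-Q)\cap K_p$. Then
$$A((1-a)x+ax')\supset(1-a)A(x)+aA(x').\tag{19}$$
The Brunn–Minkowski inequality shows that $|A(x)|^{1/2}$ is concave on its support.

Two points occur on the part of the left side of $\Omega$ with ordinates in $[3s/(2\pi),1-3s/(2\pi)]$. In the interior of this segment, $\rho_0=ch^2$. The tangent cone of $K$ at $s\Gamma(\pi)$ is spanned by
$$-\partial_uD=\frac2{\pi^2}-\frac{\mathrm i}\pi,\qquad-\partial_\theta D=\frac1\pi-\frac2{\pi^3}+\frac{2\mathrm i}{\pi^2},$$
with slopes $-\pi/2$ and $q$. At the lower end of the segment, this cone contributes $cy_1^2g(y_2/y_1)$ and the other cone contributes $cy_1^2$. The upper end is the mirror image.

*Parts (a)–(c).* These are clear where $h\gtrsim1$, so by compactness we work near a boundary point. In the two-point case $\rho\asymp h^2$, and the set in (c) lies within $O(h)$ of the two corners of $K$. The claims follow.

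In the one-point case, $A(x)$ lies in a strip of width $h(x)$, bounded by supporting lines of $K$ and $x-Q$. Applying (19) to a boundary point and a fixed nearby interior point shows that $A(x)$ contains a disc $B(z_0,ch(x))$. Hence $\rho(x)\asymp h(x)\operatorname{diam}A(x)$, which gives the first part of (a).

For nearby $x,y$, the second part of (a) follows from concavity, by extending the segment from $y$ through $x$ by length $h(x)$. Part (b) follows from (19), which gives $\operatorname{diam}A(y)\ge\frac12\operatorname{diam}A(x)$. For distant $x,y$, both follow from $h^2\lesssim\rho\lesssim h$.

Finally, the set in (c) lies between the dilates of $A(x)$ about $z_0$ with ratios $(1\pm w/(ch(x)))_+$. This proves (c). $\square$

**Proof of Lemma 2.** Condition on origins for which each block contains $\asymp nr^2$ robots. Hoeffding's inequality gives (a) for $k=1$, and averaging preserves it. We take $C_1$ so large that each exceptional event below has probability $O(n^{-20})$. Such events have a negligible effect on expectations.

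Put $w=r+\delta$. Write $U_j(1)=V_j+U_j(0)/d_j(0)$, where $V_j$ is centered, is independent of $U_j(0)$, and has $\mathbb E|V_j|\lesssim\sigma$. Given $V_j=O(\delta)$, both $X_j(1)-X_j(0)$ and $Z_j-X_j(0)$ are functions of $U_j(0)$ within $O(\delta)$ of $sD$ in $C^1$. They therefore have bounded conditional densities.

*Part (b).* Fix $x$ satisfying the hypotheses, and write $m=nr^2\rho(x)$ and $z_j=x-X_j(0)$. Consider the conditional probability that $X_j(1)\in B(x,r)$.

- If $z_j$ is within $Cw$ of $sD(\partial\mathcal U)$, it is $O(r^2)$. By Lemma 1(c), there are $O(n\rho(x)w/h(x))$ such robots.
- Otherwise it is $\pi r^2\rho_K(z_j)(1+O(w))$, by the change of variables formula. For large $C_0$, the number of such robots with $z_j\in K$ is $\asymp n\rho(x)$.

Let $N$ count the robots in $B(x,r)$ at time $1$, and let $\Sigma$ be the sum of their $U_j(1)$. Since $\mathbb EV_j=0$,
$$\mathbb EN\asymp m,\qquad|\mathbb E\Sigma|\lesssim m\sigma w/h(x).$$

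Split $N$ and $\Sigma$ by blocks of origin. The blocks fall into $O(1)$ classes within which they are more than $2r$ apart, so their contributions are independent. A contributing robot has $Y_j\in B(x,2w)$. We may thus truncate each block count at $M=Cnr^2w^2$, and each block sum at $\delta M$. Bernstein's inequality gives
$$|N-\mathbb EN|+\delta^{-1}|\Sigma-\mathbb E\Sigma|\lesssim L\sqrt{Mm}+L^2M\lesssim mLw/\sqrt{\rho(x)}.$$
Hence $N\asymp m$, and $\Sigma/N$ obeys the bound in (b).

Take a union bound over a net of mesh $1/n$. By the same argument, the annuli of width $O(1/n)$ around the circles of the net contain $O(L^2M)$ robots. The estimate therefore holds for all $x$, including the points $X_i(1)$.

*Part (c).* Let $x'$ be the center of the disc. An origin $z$ can contribute only if $x'-z$ is within $O(r)$ of $K$. From each such origin, $Y_j$ falls in $B(x,Cr)$ with probability $\gtrsim r^2$. By (3), these origins occupy area $O(\rho_r(x))$, so the expected count is $O(n\rho_r(x)\ell^2)$.

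Now truncate the block counts at $Cnr^2(\ell+\delta)^2\lesssim n\rho_r(x)\ell^2+L^2$. Bernstein's inequality, with a union bound over the net and dyadic $\ell$, gives (c). $\square$

## Appendix B. Proof of Lemma 3

For $x\in\Omega$ and $r\le R\le1$, put $\psi_i=e^{-|Y_i-x|/R}$ and
$$\|f\|_R^2=\frac{\sum_im_i\psi_if_i^2}{\sum_im_i\psi_i},\qquad\mathcal E_R(f)=\frac{\sum_{|Y_i-Y_j|\le3r/2}\psi_i(f_i-f_j)^2}{r^2\sum_im_i\psi_i},\qquad V_R(f)=\min_{a\in\mathbb R}\|f-a\|_R.$$
By (H1) and Lemma 1(a), $\sum_i m_i\psi_i\asymp n^2r^2R^2\rho_R(x)^2$. In particular, $\|f\|_R\lesssim\|f\|_{2R}$.

**Step 1: Hardy and Poincaré inequalities.** We show that
$$\|(f_i/h_i)_i\|_R^2\lesssim\mathcal E_R(f)+R^{-2}\|f\|_R^2,\qquad V_1(f)^2\lesssim\mathcal E_1(f).\tag{20}$$
Muckenhoupt's (1972) inequality states that, for weights $w_1,w_2$ and $\phi(b)=0$,
$$\int_0^bw_1\phi^2\le4\sup_{0<a<b}\Big(\int_0^aw_1\int_a^bw_2^{-1}\Big)\int_0^bw_2\phi'^2 .$$
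Apply it on each segment from $\partial\Omega$ to $o$, with $w_1=\rho^2/h^2$ and $w_2=\rho^2$. Arc length from the boundary is comparable to $h$, so Lemma 1(b) bounds the supremum. Cutting off in a fixed interior disc $B_o$ about $o$, we obtain
$$\int_\Omega\rho^2\phi^2/h^2\lesssim\int_\Omega\rho^2|\nabla\phi|^2+\int_{B_o}\phi^2.\tag{21}$$

Let $\phi(y)$ be the average of the $f_j$, weighted by a smooth bump centered at $y$ and supported in $B(y,r/2)$. Let $v(y)$ be the mean of $(f_j-f_l)^2$ over pairs in that disc. By (H1), both $r^2|\nabla\phi(y)|^2$ and the mean of $(f_j-\phi(y))^2$ in the disc are $O(v(y))$. With (3), this gives
$$\sum_j\frac{m_jf_j^2}{h_j^2}\lesssim n^2r^2\int_{h\ge cr}\rho^2\Big(\frac{\phi^2}{h^2}+\frac v{r^2}\Big),\qquad n^2\int_\Omega\rho^2v\lesssim r^{-2}\sum_{|Y_j-Y_l|\le r}(f_j-f_l)^2 .$$
Combine these with (21). Replacing $f$ by $\psi^{1/2}f$ proves the first inequality in (20). Subtracting the mean of $\phi$ on $B_o$, and using the ordinary Poincaré inequality there, proves the second.

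**Step 2: the energy inequality.** We replace the degrees by slowly varying weights. Put $\Theta_k=\sum_{l<k}\gamma_l$ and
$$p_i(k)=\inf_{k'\ge2}d_i(k')e^{|\Theta_k-\Theta_{k'}|}.$$
By (H3),
$$e^{-\varepsilon r/h_i}\le p_i(k)/d_i(k)\le1,\qquad|\log p_i(k+1)-\log p_i(k)|\le\gamma_k.\tag{22}$$

Write $f=f(k)$, $f'=f(k+1)$ and $\phi_i=\psi_ip_i(k)/d_i(k)$. Symmetry of $G_k$ gives, with $i\sim j$ ranging over ordered adjacent pairs,
$$\sum_i\phi_id_if_i'^2+\sum_i\frac{\phi_i}{2d_i}\sum_{j,l\sim i}(f_j-f_l)^2=\sum_i\phi_id_if_i^2-\frac12\sum_{i\sim j}(\phi_i-\phi_j)(f_i^2-f_j^2).$$

Two points $Y_j,Y_l$ within $3r/2$ have $\gtrsim m_j$ common neighbors, by (H1) and (H2). After division by $\sum m_i\psi_i$, the second term on the left is therefore $\gtrsim r^2\mathcal E_R(f)$.

On edges, $|\phi_i-\phi_j|\lesssim\psi_i(r/R+\varepsilon r/h_i)$. Bound the last term by Cauchy–Schwarz, and absorb the part containing $\varepsilon/h_i$ by (20). For $M_k=\sum_ip_i(k)\psi_if_i(k)^2/\sum_im_i\psi_i$, we obtain
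$$e^{-\gamma_k}M_{k+1}+cr^2\mathcal E_R(f(k))\le(1+Cr^2/R^2)M_k .$$
Consequently, for $k\le k'\le k+4R^2/r^2$,
$$\|f(k')\|_R^2+r^2\sum_{l=k}^{k'}\mathcal E_R(f(l))\lesssim\|f(k)\|_R^2.\tag{23}$$
The same holds for $f$ minus any constant.

With $\psi\equiv1$, the factor $1+Cr^2/R^2$ becomes $1+C\varepsilon^2r^2$. Subtracting the best constant and using the Poincaré inequality in (20) gives
$$V_1(f(k))\lesssim e^{-cr^2k}V_1(f(2)).\tag{24}$$

**Step 3: improvement at smaller scales.** For a time $k_0$, let $e(R)=V_R(f(k_0-\lfloor R^2/r^2\rfloor))$. We claim that there is a power of two $M$ such that, for large $n$,
$$e(R)\le\max_{\mu=2,4,\dots,M}\mu^{-\alpha}e(\mu R)\tag{25}$$
whenever $Mr\le R\le1/M$ and $k_0-M^2R^2/r^2\ge2$.

Otherwise there are counterexamples with $M,n\to\infty$. Normalize them so that $e(R)=1$ and $e(\mu R)\le\mu^\alpha$. Use the variables
$$y=(Y-x)/R,\qquad t=(k-k_0)\hat r^2,\qquad \hat r=r/R\to0 .$$
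By (23), the best constants at scales $\mu R$ and $2\mu R$ differ by $O(\mu^\alpha)$. After subtracting one constant, we thus have
$$\|f\|_{\mu R}\lesssim\mu^\alpha\qquad(-\mu^2\le t\le0).\tag{26}$$

*The limiting weight.* Pass to a subsequence along which $x$ converges and $(\Omega-x)/R$ converges to the closure of an open convex set $O$. Since $R\to0$, Lemma 1 lets us assume that $\rho(x+Ry)^2/\rho_R(x)^2$ converges locally uniformly in $O$ to a positive function $W$.

Either $W^{1/4}$ is concave, or $W$ is a multiple of $y_1^4(1+g(y_2/y_1))^2$ after an isometry. Indeed, if the center of the second model in Lemma 1(d) moves to infinity in the new variables, then $1+g$ tends to a constant and the first case occurs. By Lemma 1(b), $W\lesssim\operatorname{dist}(\cdot,\partial O)^2$ on bounded sets.

*The limiting equation.* Let $\bar f$ be the step function given by the averages of $f$ on the cells in (H1). Work on compact subsets of $O\times(-\infty,0)$. By (23) and Jensen's inequality, the mean square of $f_i-\bar f(y_i)$ is $O(\hat r^2)$, and
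$$\frac{\bar f(y+\hat rz,t)-\bar f(y,t)}{\hat r}\quad\text{is bounded in }L^2(dy\,dt\,dz),\ |z|\le1.\tag{27}$$
By chaining, a spatial translation by $a$ changes $\bar f$ by $O(|a|+\hat r)$ in $L^2$.

For a smooth test function $\chi$ with compact spatial support in $O$,
$$\sum_i\chi_ip_i(f_i'-f_i)=-\frac12\sum_{i\sim j}\Big(\chi_i\frac{p_i}{d_i}-\chi_j\frac{p_j}{d_j}\Big)(f_i-f_j).\tag{28}$$
On its support $h_i\gtrsim R$, so (22) gives $p_i/d_i=1+o(\hat r)$. The bracket in (28) is therefore $\nabla\chi(y_i)\cdot(y_i-y_j)+o(\hat r)$. Also, $p_i=(1+o(1))\pi nr^2\rho(Y_i)$, and the total relative variation of $p_i$ in time is $O(\varepsilon)$.

Summing (28) over a time interval of length $\Delta$ shows that $\int W\chi\bar f\,dy$ changes by $O(\sqrt\Delta)+o(1)$, for time-independent $\chi$. With the translation bound, this makes $\bar f$ precompact in $L^2_{\rm loc}$. Let $f_\infty$ be a limit. The quotients (27) converge weakly to $z\cdot\nabla f_\infty$.

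In (28), replace positions by cell centers, and adjacency by distance less than $r$ between the centers. Adjacency changes for only a fraction $O(\varepsilon)$ of the pairs, so Cauchy–Schwarz and (23) make the error negligible. The resulting sum depends on $f$ only through $\bar f$. Summation by parts in time and $\int_{|z|<1}zz^{\mathsf T}dz=\frac\pi4I$ now give
$$8W\partial_tf_\infty=\operatorname{div}(W\nabla f_\infty)\quad\text{weakly in }O\times(-\infty,0).\tag{29}$$

*The contradiction.* By (20), (23), (26) and lower semicontinuity, $f_\infty$ satisfies the hypotheses of Lemma 7 in Appendix C. It is therefore a constant $a$.

It follows that $\int_{-3}^{-2}\|f-a\|_R^2\,dt\to0$. On compact subsets of $O$ this is strong convergence. The region $h_i\le\eta R$ contributes $O(\eta^2)$ by (20). The region $|y|\ge1/\eta$ contributes $O(e^{-1/(2\eta)})$ by (26) with $\mu=2$. Now (23) gives $e(R)\to0$, a contradiction. This proves (25).

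**Step 4: conclusion.** For $k_0\ge3$, put $R_1=\min(1,r\sqrt{k_0-2})$. Iterate (25) from the scale $Mr$ until the scale lies in $(R_1/M,R_1]$, and use (23) at both ends. This gives
$$V_r(f(k_0))\lesssim(r/R_1)^\alpha e(R_1).$$
If $R_1<M^2r$, the same bound follows directly from (23).

Applying (20) to the constant function $1$ gives $\|f(2)\|_R\lesssim r/R$. Hence $e(R_1)\lesssim r/R_1$ if $R_1<1$. If $R_1=1$, then (24) gives $e(R_1)\lesssim re^{-cr^2k_0}$.

Finally, take $x=Y_i$. If $|Y_j-Y_i|\le5r$, Jensen's inequality puts $f_j(k_0+1)$ within $O(V_r(f(k_0)))$ of the minimizing constant. This proves the lemma for $k\ge4$, after decreasing $c$. For $k=2,3$, use $|f|\le1$. $\square$

## Appendix C. A Liouville property of the limiting equation

**Lemma 7.** *Let $(O,W)$ be as in Step 3 of Appendix B. Put $h=\operatorname{dist}(\cdot,\partial O)$, with $h=\infty$ if $O=\mathbb R^2$, and $C_\mu=(B(0,\mu)\cap O)\times(-\mu^2,0)$. Let $f$ solve (29), with $\int_{C_\mu}W(|\nabla f|^2+f^2/h^2)<\infty$ for all $\mu$. If the $W$-weighted mean of $f^2$ on $C_\mu$ is $O(\mu^{2\alpha})$ as $\mu\to\infty$, with $0<\alpha<1$, then $f$ is constant.*

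**Proof.** Suppose that $\phi$ has bounded support and $\int W(|\nabla\phi|^2+\phi^2+\phi^2/h^2)<\infty$. Cutting off near $\partial O$ shows that $\phi$ is an energy limit of functions in $C_c^\infty(O)$. All such functions are thus admissible tests. Since $W\lesssim h^2$ locally, they include Lipschitz functions that do not vanish on $\partial O$.

*Reduction to stationary solutions.* We follow Colding and Minicozzi (2021). After mollifying in time, test the equation with cutoffs of $f$ and of $\partial_tf$. This gives
$$\int_{C_\mu}W(\partial_tf)^2\lesssim\mu^{-4}\int_{C_{4\mu}}Wf^2.$$
The weighted volume grows polynomially, so iteration shows that $f$ is a polynomial in $t$, of some degree $m$. Its leading coefficient solves $\operatorname{div}(W\nabla f_m)=0$ and has mean square $O(\mu^{2\alpha-4m})$ on $B(0,\mu)$. If $f_m$ is a nonzero constant, this forces $m=0$. It therefore suffices to treat stationary solutions.

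*The concave case.* If $W^{1/4}$ is concave, then $(\overline O,|\cdot|,W\,dy)$ is an $\mathrm{RCD}^*(0,6)$ space (see Sturm, 2006; Erbar, Kuwada and Sturm, 2015). On such a space, Theorem 1.1 of Jiang (2014) bounds the gradient of a harmonic function on $B(0,\mu)$ by $C/\mu$ times the mean of its absolute value on $B(0,2\mu)$. Here $C$ is independent of $\mu$. Letting $\mu\to\infty$ gives $\nabla f=0$.

*The remaining case.* In polar coordinates $(\varrho,\varphi)$ we have $W=\varrho^4w(\varphi)$, where
$$w(\varphi)=\cos^4\varphi/\nu(\tan\varphi),\qquad\nu=(1+g)^{-2}.$$
Since $w\asymp\cos^4\varphi$, the angular problem $-(wS')'=\Lambda wS$ on $(-\pi/2,\pi/2)$ has discrete spectrum. The corresponding coefficient of $f$ is a combination of $\varrho^a$ and $\varrho^{-4-a}$, where $a\ge0$ and $a(a+4)=\Lambda$. Finite energy excludes the second term, and the growth condition excludes the first if $a\ge1$. So we need only show that every positive eigenvalue is at least $5$.

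The flux $\Psi=wS'$ is $O(\cos^5\varphi)$ at the endpoints and satisfies $\int\Psi'^2/w=\Lambda\int\Psi^2/w$. Write $\Psi=\cos^5\varphi\,\zeta(z)$, with $z=\tan\varphi$. Integration by parts gives
$$(\Lambda-5)\int\frac{\Psi^2}w\,d\varphi=I+5\int_{\mathbb R}\frac{z\nu'(z)\zeta(z)^2}{(1+z^2)^3}\,dz,\qquad I=\int_{\mathbb R}\frac{\nu\,\zeta'^2}{(1+z^2)^2}\,dz.\tag{30}$$

Here $\nu\ge\frac14$, $\nu'\le0$, and $\nu'=0$ for $z>q$. Put $\nu_0=|\nu'(0)|=0.367\ldots$ For $0\le z\le q$,
$$|\nu'(z)|\le\nu_0(1-z/q),\qquad|\nu'(-z)|\ge\nu_0 .$$
The first bound holds because $g'(z)=g'(0)(1-z/q)$ and $g$ increases. For the second, on $[-q,0]$ the function $|\nu'|$ is a multiple of the unimodal function $\xi/(1+\xi^2)^3$, with $\xi=\sqrt g$. That function equals $0.256\ldots$ at $z=-q$ and $0.177\ldots$ at $z=0$.

By Cauchy–Schwarz, for $0<z\le q<1$,
$$(1-z/q)\zeta(z)^2-\zeta(-z)^2\le\frac{q-z}z\big(\zeta(z)-\zeta(-z)\big)^2\le8(q-z)(1+z^2)I .$$
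The last term in the identity (30) is therefore at least
$$-40\nu_0I\int_0^q\frac{z(q-z)}{(1+z^2)^2}\,dz=-20\nu_0(q-\arctan q)\,I\ge-0.94\,I,$$
where we used $\nu_0<0.37$ and $q<0.8$. Hence $\Lambda\ge5$. $\square$

## References

Avellaneda, M., & Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40, 803–847.

Calder, J., García Trillos, N., & Lewicka, M. (2022). Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 54, 1169–1222.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 47, 2140–2171.

Chen, G., & Liu, Z. (2019). Flocking with general local interaction and large population. arXiv:1912.10751.

Chen, G., Liu, Z., & Guo, L. (2012). The smallest possible interaction radius for flock synchronization. *SIAM J. Control Optim.*, 50, 1950–1970.

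Colding, T. H., & Minicozzi, W. P. (2021). Optimal bounds for ancient caloric functions. *Duke Math. J.*, 170, 4171–4182.

Erbar, M., Kuwada, K., & Sturm, K.-T. (2015). On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. *Invent. Math.*, 201, 993–1071.

Jadbabaie, A., Lin, J., & Morse, A. S. (2003). Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Autom. Control*, 48, 988–1001.

Jiang, R. (2014). Cheeger-harmonic functions in metric measure spaces revisited. *J. Funct. Anal.*, 266, 1373–1394.

Liu, Z., & Guo, L. (2009). Synchronization of multi-agent systems without connectivity assumptions. *Automatica*, 45, 2744–2753.

Liu, Z., Wang, L., Wang, J., Dong, D., & Hu, X. (2017). Distributed sampled-data control of nonholonomic multi-robot systems with proximity networks. *Automatica*, 77, 170–179. arXiv:1609.02174.

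Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.*, 44, 31–38.

Olshevsky, A., & Tsitsiklis, J. N. (2013). Degree fluctuations and the convergence time of consensus algorithms. *IEEE Trans. Autom. Control*, 58, 2626–2631.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations*, 5, 391–407.

Sturm, K.-T. (2006). On the geometry of metric measure spaces II. *Acta Math.*, 196, 133–177.

Tang, G., & Guo, L. (2007). Convergence of a class of multi-agent systems in probabilistic framework. *J. Syst. Sci. Complex.*, 20, 173–197.
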